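# A SHORT CONVERGENCE PROOF FOR THE PARTITIONED NONSMOOTH VARIABLE METRIC METHOD WITH BOUNDED DIRECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the theorem of Lukšan and Vlček that every cluster point of their partitioned variable metric method is Clarke stationary, when the objective is locally Lipschitz, the basic and trial points are bounded and the correction parameter is positive. One linear inequality, preserved by aggregation, replaces the usual argument by Carathéodory's theorem and subsequences. Like the original proof, ours also needs a positive locality parameter, a null step parameter at most 1/2, and bounded directions. The original statement omits these three conditions. We show by examples that none of them can be dropped, and that a small change of the restart test enforces the third.

**Key words:** *nonsmooth optimization, bundle methods, variable metric methods, subgradient aggregation, global convergence*

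**Mathematics Subject Classification:** *65K05, 49J52*

## 1 Introduction

Consider the minimization of

$$F(x)=\sum_{i=1}^m f_i(x),\qquad x\in R^n,$$

where each $f_i$ is locally Lipschitz and depends on few variables. Lukšan and Vlček [7] treat this problem by combining the nonsmooth variable metric method of [10] with the partitioned updates of Griewank and Toint [4]. Their main result, [7, Theorem 2], states that every cluster point $x^*$ of the iterates is stationary, that is, $0\in\partial F(x^*)$, where $\partial$ denotes the Clarke subdifferential.

The difficulty is that the method works with an aggregate subgradient, which mixes subgradients taken at arbitrarily many trial points, some of them far away. The proofs known to us for this and related methods [2], [5], [7], [9], [10] follow the scheme of Kiwiel [6]. In the version of [7], Carathéodory's theorem reduces the mixture to $n+2$ terms. Convergent subsequences of all the points, subgradients and multipliers are then extracted, and their limits are identified. This settles the case of finitely many descent steps. The other case requires a second argument, with three further index sets.

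We never pass to the limit in the mixture. If $x^*$ is not stationary, all pairs $(g,\alpha)$ of a subgradient and its locality measure that the method aggregates near $x^*$ satisfy one linear inequality $e^Tg+C\alpha\ge1$. So does every aggregate, and hence the predicted decrease is bounded away from zero near $x^*$. This excludes both infinitely many descent steps from that neighborhood and an endless series of null steps in it. Carathéodory's theorem, the subsequences and the index sets all disappear.

Several ingredients are classical. The estimate along a segment in Lemma 2 goes back to Wolfe [11] and is used in [6], [7], [10]. Excluding a cluster point by a locally uniform decrease is the scheme of Polak [8]. Separating nearby subgradients from the origin underlies the method of Goldstein [3]. The simplification here comes from including the locality measure in the separating inequality, so that distant trial points satisfy it too.

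Besides its stated hypotheses, the proof in [7] relies on three conditions: $\gamma>0$, a restriction of $\varepsilon_R$, and boundedness of the directions. We list them in Assumption 2. Read literally without them, the theorem is false. We prove it under the conditions that the original proof needs, and we also cover the endpoint $\varepsilon_R=1/2$.

Section 2 recalls the algorithm and Section 3 contains the whole proof. Section 4 shows how to enforce bounded directions. Section 5 gives the counterexamples, which the proof does not use.

## 2 Description of the method

Let $Z_i$ consist of the columns of the unit matrix that correspond to the variables of $f_i$. Every variable is supposed to occur in some $f_i$. As in [7], at each trial point $y^k$ we are given reduced subgradients $g_i^k$ of the functions $f_i$ such that $g^k=\sum_i Z_ig_i^k\in\partial F(y^k)$.

The method stores a basic point $x^k$, reduced matrices $B_i^k$ and an aggregate pair $(\tilde g^k,\tilde\alpha^k)$. From them it forms

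$$B^k=\sum_{i=1}^m Z_iB_i^kZ_i^T,\qquad H^k=(B^k)^{-1}+\rho I,\qquad Q_k(g,\alpha)=g^TH^kg+2\alpha, \tag{1}$$

and then the direction and the predicted decrease

$$d^k=-H^k\tilde g^k,\qquad w^k=Q_k(\tilde g^k,\tilde\alpha^k). \tag{2}$$

A line search returns a stepsize $t^k>0$, the point $y^{k+1}=x^k+t^kd^k$, a subgradient $g^{k+1}$ and the locality measure

$$\beta^{k+1}=\max\left(|F(x^k)-F(y^{k+1})-(x^k-y^{k+1})^Tg^{k+1}|,\ \gamma\|x^k-y^{k+1}\|^\nu\right). \tag{3}$$

There are two possible outcomes. In a *descent step*, $x^{k+1}=y^{k+1}$ and

$$F(x^{k+1})\le F(x^k)-\varepsilon_Lt^kw^k,\qquad\text{with}\quad t^k\ge\underline t\quad\text{or}\quad\beta^{k+1}>\varepsilon_Aw^k. \tag{4}$$

In a *null step*, $x^{k+1}=x^k$ and

$$(d^k)^Tg^{k+1}-\beta^{k+1}\ge-\varepsilon_Rw^k. \tag{5}$$

The trial point of a null step also lies within distance $\Delta$ of a point $z$ with $F(z)<F(x^k)$, but our proof does not need this. We keep the step numbers of [7] and, as in the analysis there, set the stopping tolerance to zero.

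**Algorithm 1**

**Data:** $\rho,\gamma,\varepsilon_D\ge0$, $\nu\ge1$, $\underline t,\Delta,\overline H>0$, $0<\varepsilon_L<1/2$, $\varepsilon_L<\varepsilon_R<1$, $0<\varepsilon_A<\varepsilon_R$.

**Step 0:** Choose $x^1=y^1$ and symmetric positive definite matrices $B_i^1$. Obtain $g^1$ and put $k=1$.

**Step 1:** Put $l=k$ and $(\tilde g^k,\tilde\alpha^k)=(g^k,0)$.

**Step 2:** Compute $d^k$ and $w^k$ from (1) and (2).

**Step 3:** If $k=l$, test whether $-(d^k)^Tg^k<\varepsilon_D\|d^k\|\|g^k\|$ or $\|d^k\|>\overline H\|g^k\|$. If so, restart: replace each $B_i^k$ by $B_i^1$ and return to Step 2.

**Step 4:** Stop if $w^k=0$.

**Step 5:** Perform the line search.

**Step 6:** Put $s_i=Z_i^T(y^{k+1}-x^k)$ and $u_i=g_i^{k+1}-g_i^l$. After a descent step, go to Step 9.

**Step 7:** Let $(\tilde g^{k+1},\tilde\alpha^{k+1})$ minimize $Q_k$ over the convex hull of $(g^l,0)$, $(g^{k+1},\beta^{k+1})$ and $(\tilde g^k,\tilde\alpha^k)$.

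**Step 8:** With $v_i=u_i-B_i^ks_i$, put $B_i^{k+1}=B_i^k+v_iv_i^T/(s_i^Tv_i)$ if $s_i^Tv_i>0$, and $B_i^{k+1}=B_i^k$ otherwise. Increase $k$ by one and go to Step 2.

**Step 9:** Put

$$B_i^{k+1}=B_i^k-\frac{B_i^ks_is_i^TB_i^k}{s_i^TB_i^ks_i}+\frac{u_iu_i^T}{s_i^Tu_i}$$

if $s_i^Tu_i>0$, and $B_i^{k+1}=B_i^k$ otherwise. Increase $k$ by one and go to Step 1.

**Remark 1** All the matrices are positive definite. Step 8 adds a positive semidefinite term. In Step 9, the Cauchy–Schwarz inequality shows that the first two terms give a nonnegative quadratic form vanishing only along $s_i$, where the last term is positive. Thus $B^k\succ0$ and $H^k\succeq\rho I$.

In a null step, $B^{k+1}\succeq B^k$. Therefore $H^{k+1}\preceq H^k$, because $g^TB^{-1}g=\max_z(2g^Tz-z^TBz)$ for $B\succ0$.

## 3 Properties of the method

As in [7], we suppose that the algorithm generates an infinite sequence. Throughout this section, $\rho>0$ and the following two assumptions hold.

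**Assumption 1** All $x^k$ and $y^k$ belong to a compact set $\mathcal D$, and each $f_i$ is Lipschitz near every point of $\mathcal D$.

**Assumption 2** (a) $\gamma>0$. (b) $\varepsilon_R\le1/2$. (c) The directions $d^k$ of the descent steps are bounded.

**Remark 2** Assumption 1 is that of [7], and the proof in [7] also needs each part of Assumption 2. Part (a) is used at the end of the proof of [7, Theorem 1]. The proof of [7, Lemma 2] bounds $(\tilde g^k)^TH^k\tilde g^k+\tilde\alpha^k$ from below by $w^k$. The valid bound is $w^k/2$, and with it that argument requires $\varepsilon_R<1/2$. Part (c) is asserted in [7, Remark 1] and used in the proof of [7, Theorem 2].

**Remark 3** We use the following facts from [1, Propositions 2.1.2 and 2.1.5]. If $F$ is Lipschitz near $x$, then $\partial F(x)$ is nonempty, convex and compact, and its elements are bounded in norm by the local Lipschitz constant. Moreover, $\partial F$ is upper semicontinuous: an open set containing $\partial F(x)$ contains $\partial F(y)$ for all $y$ near $x$.

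By compactness, there is an $L>0$ that is a Lipschitz constant of $F$ on $\mathcal D$ and bounds the norms of all subgradients on $\mathcal D$, hence also of all $\tilde g^k$.

**Lemma 1** *If $x^*\in\mathcal D$ is not stationary, there are $r,\delta>0$ such that $w^k\ge\delta$ whenever $\|x^k-x^*\|\le r$.*

**Proof.** The compact convex set $\partial F(x^*)$ misses the origin, so it lies in an open half-space $\{g:e^Tg>1\}$. Choose $r>0$ such that this half-space contains $\partial F(y)$ for $\|y-x^*\|\le2r$, and put $C=(1+L\|e\|)/(\gamma r^\nu)$.

Let $\|x^k-x^*\|\le r$. The basic point has not moved since the last execution of Step 1. By (3) and Step 7, $(\tilde g^k,\tilde\alpha^k)$ is therefore a convex combination of pairs $(g,\alpha)$ with $g\in\partial F(y)$ and $\alpha\ge\gamma\|y-x^k\|^\nu$ for some $y\in\mathcal D$. Each such pair satisfies

$$e^Tg+C\alpha\ge1. \tag{6}$$

Indeed, if $\|y-x^k\|\le r$, then $e^Tg>1$. Otherwise $C\alpha\ge1+L\|e\|\ge1-e^Tg$.

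Being linear, (6) also holds for $(\tilde g^k,\tilde\alpha^k)$. Since $w^k\ge\rho\|\tilde g^k\|^2+2\tilde\alpha^k$ and $\tilde\alpha^k\ge0$, we obtain

$$1\le\|e\|\sqrt{w^k/\rho}+Cw^k/2,$$

which bounds $w^k$ away from zero. □

**Lemma 2** *If all steps from some index on are null steps, then $w^k\to0$.*

**Proof.** For large $k$, the index $l$ is fixed and $H^{k+1}\preceq H^k$, so $\|H^k\|\le h$ for some $h$. Write $a^k=(\tilde g^k)^TH^k\tilde g^k$, and let $(g,\alpha)$ stand for either $(g^{k+1},\beta^{k+1})$ or $(g^l,0)$. For $0\le\lambda\le1$, Step 7 and expansion of the square give

$$\begin{aligned}
w^{k+1}\le Q_k(\tilde g^{k+1},\tilde\alpha^{k+1})
&\le Q_k\big(\tilde g^k+\lambda(g-\tilde g^k),\ \tilde\alpha^k+\lambda(\alpha-\tilde\alpha^k)\big)\\
&\le w^k-\lambda\big[w^k+a^k+2((d^k)^Tg-\alpha)\big]+4hL^2\lambda^2.
\end{aligned}$$

Taking $\lambda=0$ shows that the nonnegative sequence $w^k$ is eventually nonincreasing, so $w^k-w^{k+1}\to0$. The upper limit of the bracket is thus at most $4hL^2\lambda$ for every $\lambda\in(0,1]$, that is,

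$$\limsup_{k\to\infty}\big[w^k+a^k+2((d^k)^Tg-\alpha)\big]\le0. \tag{7}$$

For the pair $(g^{k+1},\beta^{k+1})$, the bracket is at least $a^k\ge\rho\|\tilde g^k\|^2$, by (5) and $\varepsilon_R\le1/2$. Hence $\tilde g^k\to0$ and $d^k\to0$. For the pair $(g^l,0)$, inequality (7) now gives $w^k\to0$. □

**Theorem 1** *If $\rho>0$ and Assumptions 1 and 2 hold, then $0\in\partial F(x^*)$ for every cluster point $x^*$ of the sequence $\{x^k\}$ generated by Algorithm 1.*

**Proof.** Suppose that $x^*$ is not stationary. Take $r,\delta$ from Lemma 1 and let $U=\{x:\|x-x^*\|\le r\}$. By (3) and Assumption 2(c), there is a constant $c>0$ such that, in every descent step,

$$\beta^{k+1}\le\max\big(2L,\ \gamma(\operatorname{diam}\mathcal D)^{\nu-1}\big)\,t^k\|d^k\|\le c\,t^k.$$

By (4), a descent step starting in $U$ therefore has $t^k\ge t_0:=\min(\underline t,\varepsilon_A\delta/c)$, and it decreases $F$ by at least $\varepsilon_Lt_0\delta$. Since $F(x^k)$ is nonincreasing and bounded below, only finitely many descent steps start in $U$.

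As $x^*$ is a cluster point, some $x^k\in U$ comes after all of these steps. The step from $x^k$ is null, so $x^{k+1}=x^k\in U$, and the same holds for all later steps. Then $w^k\to0$ by Lemma 2, contradicting $w^k\ge\delta$. □

**Remark 4** For convex $F$, Assumption 2(a) is unnecessary. In Lemma 1, choose $z$ with $F(z)<F(x^*)$ and replace (6) by the linear inequality

$$(x^k-z)^Tg+\alpha\ge F(x^k)-F(z).$$

It follows from the subgradient inequality and the first term in (3). Its right-hand side is bounded below by a positive constant for $x^k$ near $x^*$, and the rest of the proof is unchanged.

## 4 Implementation of the restart

Parts (a) and (b) of Assumption 2 only restrict the parameters; the experiments in [7] use $\varepsilon_R=0.25$. Part (c) is the declared purpose of Step 3. However, that step tests only the first direction at each basic point, and a later direction can be much longer. One remedy is to rescale the matrix, as in [9]. It is also enough to apply the existing length test in every iteration.

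**Corollary 1** *Let Step 3 also restart when $k>l$ and $\|d^k\|>\overline H\|\tilde g^k\|$. Suppose that $\rho,\gamma>0$, $\varepsilon_R\le1/2$, $\overline H\ge\|H^1\|$ and Assumption 1 holds. Then every cluster point of $\{x^k\}$ is stationary.*

**Proof.** Every direction used has $\|d^k\|\le\overline HL$, so Assumption 2 holds. After a restart, $H^k\preceq H^1$ until the next descent step, so the added test causes no further restart before that step. In an endless series of null steps we therefore still have $H^{k+1}\preceq H^k$ for large $k$. The proofs in Section 3 apply unchanged. □

## 5 Counterexamples

In each example, $\rho>0$, the function $F$ has compact level sets, Assumption 1 holds, and exactly one part of Assumption 2 fails. No cluster point is stationary.

We take $\varepsilon_L=\varepsilon_A=10^{-4}$, $\varepsilon_D=10^{-6}$, $\underline t=10^{-10}$, $\Delta=4$ and a sufficiently large $\overline H$. No restart occurs. All steps meet the line search requirements of Section 2, with $z=0$ in the null steps. We use the freedom in stepsizes and subgradients that the analysis in [7] allows, and make no claim about the particular implementation tested there.

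All blocks are scalar. Thus Step 8 leaves $B_i$ unchanged if $u_i/s_i\le B_i$. Step 9 replaces $B_i$ by $u_i/s_i$ if this ratio is positive, and leaves it unchanged otherwise.

**Example 1** ($\gamma=0$). Let $n=m=1$ and $F(x)=\min(|x|,\max(x,-3x-1))$. Then $F(x)=x$ for $x\ge-1/4$ and $F(x)=-x$ for $x\le-1/2$. Take $\rho=B^1=1$, $\varepsilon_R=1/4$ and $x^1=1/2$.

At a new basic point $x\in(0,1/2]$, the direction is $-2$. The unit stepsize gives a null step with pair $(-1,2x)$. Step 7 minimizes $2g^2+2x(1-g)$ over $[-1,1]$, which gives $\tilde g=x/2$, $d=-x$ and $w\le2x$. The stepsize $1/2$ now gives a descent step to $x/2$. Neither update changes $B$. Hence $x^k\to0$, although $F'(0)=1$.

**Example 2** (any $\varepsilon_R\in(1/2,1)$). Let $n=m=1$, $F(x)=|x|$, $x^1=B^1=\gamma=1$ and $\nu=2$. Put $\theta=2-1/\varepsilon_R\in(0,1)$ and $\rho=2/\theta-1$, so that $H=2/\theta$.

We always use the trial point $-1$, whose pair is $(-1,4)$. Step 8 then leaves $B$ unchanged. Step 7 always minimizes $Hg^2+4(1-g)$ over $[-1,1]$ and returns $\tilde g=\theta$.

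For $k=1$, we have $d^1=-H$, $w^1=H$ and $t^1=\theta$. Condition (5) reads $H(1+\varepsilon_R)\ge4$. It holds, being equivalent to $(1-\varepsilon_R)(2-\varepsilon_R)\ge0$. For $k\ge2$, we have $d^k=-2$, $t^k=1$ and $w^k=4-2\theta=2/\varepsilon_R$, so (5) holds with equality. The algorithm makes null steps forever at the nonstationary point $1$.

**Example 3** (unbounded directions). Let $n=m=2$,

$$F(x)=|x_1|+\operatorname{dist}(x_2,\{-1,0,1\}),$$

$\rho=\nu=1$ and $\gamma=\varepsilon_R=1/4$. At $-1$, $0$ and $1$, the second term has subdifferential $[-1,1]$. Suppose that $k=l$ and

$$x^k=(\xi,\sigma),\qquad g^k=(1,\sigma p),\qquad B^k=\operatorname{diag}(1,3p/2), \tag{8}$$

where $1/4\le\xi\le1/2$, $\sigma=\pm1$ and $0<p\le2^{-16}$. Then $H^k=\operatorname{diag}(2,h)$ with $h=1+2/(3p)$, so $2/3\le hp\le1$. The direction $d^k=-(2,\sigma hp)$ passes Step 3, and $2\le w^k\le3$. We show that two steps reproduce the form (8).

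*Null step.* Take $t=1/(hp)\in[1,3/2]$, so that $y^{k+1}=(\xi-2t,0)$. Choose $g^{k+1}=(-1,\sigma q)$ with $q=p+h^{-1/2}<1$. Then

$$\beta^{k+1}=\max\left(|2\xi-q|,\ \tfrac14\sqrt{4t^2+1}\right)\le1\le2-hpq=(d^k)^Tg^{k+1},$$

so (5) holds. The matrix is unchanged, since $u_1/s_1=1/t\le1$ and $u_2/s_2<0$. In Step 7, the weight $\lambda$ of the new pair minimizes $2(1-2\lambda)^2+(p\sqrt h+\lambda)^2+2\lambda\beta^{k+1}$. Thus

$$\lambda=\frac{4-\beta^{k+1}-p\sqrt h}{9}\in\left[\frac29,\frac49\right],\qquad d^{k+1}=-\big(2-4\lambda,\ \sigma(hp+\lambda\sqrt h)\big),$$

and $w^{k+1}\le w^k\le3$.

*Descent step.* Take the stepsize $\tau=2/(hp+\lambda\sqrt h)\le9/\sqrt h$. The new point is $(\xi-\kappa,-\sigma)$, where $\kappa=(2-4\lambda)\tau$ satisfies

$$2\tau/9\le\kappa\le10/\sqrt h\le13\sqrt p.$$

The function decreases by $\kappa\ge\varepsilon_L\tau w^{k+1}$, and $\beta^{k+2}\ge2\gamma>\varepsilon_Aw^{k+1}$. So (4) holds. Choose $g^{k+2}=(1,-\sigma p/2)$. Then $u_1=0$ and $u_2/s_2=3p/4$, so Step 9 restores (8) with $(\xi,\sigma,p)$ replaced by $(\xi-\kappa,-\sigma,p/2)$.

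Start from $\xi=1/2$, $\sigma=1$ and $p=2^{-16}$. The total decrease of $\xi$ is at most $13\cdot2^{-8}/(1-2^{-1/2})<1/4$, so the construction continues forever. The cluster points are $(\xi^*,\pm1)$ with $\xi^*\ge1/4$. At both of them, $\partial F=\{1\}\times[-1,1]$, which does not contain the origin.

## References

[1] F.H. Clarke, *Optimization and Nonsmooth Analysis*, John Wiley & Sons, New York, 1983.

[2] H. Fendl and H. Schichl, A feasible second order bundle algorithm for nonsmooth, nonconvex optimization problems with inequality constraints: I. Derivation and convergence, arXiv:1506.07937.

[3] A.A. Goldstein, Optimization of Lipschitz continuous functions, *Math. Program.* 13 (1977) 14–22.

[4] A. Griewank and P.L. Toint, Partitioned variable metric updates for large structured optimization problems, *Numer. Math.* 39 (1982) 119–137.

[5] N. Haarala, K. Miettinen and M.M. Mäkelä, Globally convergent limited memory bundle method for large-scale nonsmooth optimization, *Math. Program.* 109 (2007) 181–205.

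[6] K.C. Kiwiel, *Methods of Descent for Nondifferentiable Optimization*, Lecture Notes in Mathematics 1133, Springer-Verlag, Berlin, 1985.

[7] L. Lukšan and J. Vlček, Variable metric method for minimization of partially separable nonsmooth functions, *Pacific Journal of Optimization* 2 (2006) 59–70.

[8] E. Polak, *Computational Methods in Optimization: A Unified Approach*, Academic Press, New York, 1971.

[9] C. Tang, S. Xing, W. Huang and J. Jian, A restricted memory quasi-Newton bundle method for nonsmooth optimization on Riemannian manifolds, arXiv:2402.18308.

[10] J. Vlček and L. Lukšan, Globally convergent variable metric method for nonconvex nondifferentiable unconstrained minimization, *J. Optim. Theory Appl.* 111 (2001) 407–430.

[11] P. Wolfe, A method of conjugate subgradients for minimizing nondifferentiable functions, *Math. Program. Study* 3 (1975) 145–173.
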